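# Sharp Limits of the Average-Voltage Countermeasure with Network-Independent Linear Estimators in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the countermeasure of Liu *et al.* against zero trace stealthy (ZTS) attacks in DC microgrids can be improved. The countermeasure monitors a dynamic average consensus (DAC) estimate of the average voltage. We assume unit-gain primary loops and uncorrupted estimator messages. We allow every linear time-invariant, diffusively coupled estimator that is identical at all units, has bounded messages under bounded inputs, and converges from any initial state on every connected undirected graph.

First, we prove that polynomial inputs of degree below $m$ can be tracked with $r$ broadcast scalars if and only if $m\le 2r-2$. Then, we consider bounded voltage-measurement noise and a threshold free of false alarms. On a unit-weight ring of $N$ units, the average voltage deviation that a ZTS attack can hide from the best such estimator has order exactly $N$ if $r\le m$, and exactly $\log N$ if $r>m$. For the original estimator, where $r=m=2$, the order is at least $N^2$. Finally, for the original estimator with all compensators active, we find the exact set of compensation gains that are stabilizing on every network.

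## I. Introduction

In a DC microgrid (DCmG), distributed generation units (DGUs) exchange measurements to share the load and to regulate the average of their point of common coupling (PCC) voltages [2]. DGUs are plugged in and out without retuning. A defense for the communication links should therefore be designed once and remain effective as the network grows.

Gallo *et al.* [3] monitored these links with unknown input observers. Liu *et al.* [1] characterized the ZTS attacks, which leave the observer residuals unchanged, and proposed a countermeasure with two phases. Each DGU estimates the average PCC voltage deviation (APVD) by DAC and raises an alarm when a window integral of the estimate exceeds a threshold. A proportional-integral (PI) compensator is then activated.

Their estimator couples the DGUs through two scalars. It tracks ramps on every connected graph with any positive weights, which allows the weights to be perturbed as a moving target defense. Nevertheless, [1] does not determine how small the threshold can be, and it leaves the stability region of the PI gains open.

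The estimator belongs to the internal model family of Bai *et al.* [4], in which tracking of any order is subject to a stability condition at the Laplacian eigenvalues. Elwin *et al.* [5] designed such estimators for prescribed sets of networks. George *et al.* [6] studied two single-scalar estimators, one lacking robustness to initialization and the other lacking internal stability. A survey is given in [7]. Nonlinear designs such as [8] are outside our scope.

The closest results on network growth concern consensus control. Barooah and Hespanha [9] and Tegling *et al.* [10] showed that fixed relative feedback around three or more integrators becomes unstable in large, poorly connected networks. Hansson and Tegling [11] avoided this by a closed loop that factors into first-order consensus systems. Bamieh *et al.* [12] obtained scaling laws under stochastic disturbances. To our knowledge, neither the number of scalars needed for network-independent DAC of a given order nor the resulting worst-case noise amplification has been determined.

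Our contributions, under the model of Section II, are the following.

1. A network-independent linear estimator of order $m$ needs exactly $\lceil m/2\rceil+1$ broadcast scalars. In particular, ramps are the most that two scalars can track.
2. The APVD that a ZTS attack can hide on a unit-weight ring has the optimal orders in Table I. The order $N^2$ or worse of the design in [1] can be reduced to $N$ with two scalars and to $\log N$ with three. No estimator in the class keeps it bounded.
3. We solve the network-independent form of the gain problem posed in [1], with all compensators active.

**Table I.** Optimal order of the undetected APVD on a ring of $N$ DGUs.

| Broadcast scalars | Optimal order |
|---|---|
| $r<m/2+1$ | no estimator exists |
| $m/2+1\le r\le m$ | $N$ |
| $r\ge m+1$ | $\log N$ |

Section II states the model and the problems. Sections III and IV treat detection and mitigation. Section V gives two examples, and Section VI concludes.

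***Notation:*** $\mathbf 1$ is the all-ones vector, $e_i$ is a unit vector, $\langle v\rangle$ is the mean of the entries of $v$, $\mathrm j=\sqrt{-1}$, and $x^+=\max(x,0)$. A proper rational function is *stable* if it has no pole in $\operatorname{Re}s\ge0$. The ring with $N$ nodes and unit weights is $\mathcal R_N$. The constants $c,C>0$ may change between lines and never depend on $N$.

## II. System Model and Problem Formulation

### A. Network and Attack Model

We use the reduced model of [1, Appendix A]. The primary loops are unit gains, the loads are constant, and the electrical and current-sharing graphs have the same connected Laplacian $M$. Let $v\in\mathbb R^N$ be the deviation of the PCC voltages from the attack-free equilibrium, so that $\langle v\rangle$ is the APVD. Before any alarm,
$$\dot v=-Qv+f,\qquad v(0)=0,\qquad Q=k_IMDM. \tag{1}$$
Here $k_I>0$, and $D$ is the diagonal matrix of inverse rated currents. Thus $Q$ is symmetric, $Q\mathbf 1=0$, and $Q$ is positive definite on $\mathbf 1^\perp$.

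By [1, Theorem 1], a ZTS attack on link $(i,j)$ is generated by a fake unknown input $d^a$:
$$\dot\phi=A_{kj}\phi+\bar E_jd^a,\qquad \phi(0)=0,\qquad f=\vartheta_{ij}\,[0,1,0]\phi\;e_i, \tag{2}$$
where $\vartheta_{ij}>0$ is a constant.

**Assumption 1.** The matrices $A_{kj}$ are Hurwitz, and $[0,1,0]A_{kj}^{-1}\bar E_j\ne0$ on some link that the attacker can reach.

**Assumption 2.** The estimator messages are not corrupted. The only benign disturbance is voltage-measurement noise with $|\rho_i(t)|\le\bar\rho$, where $\bar\rho>0$.

Assumption 1 contains the nondegeneracy condition of [1, Theorem 2]. Further benign disturbances can only raise the required threshold, so our lower bounds persist in their presence.

### B. DAC Estimators

Let $\mathcal G$ be a connected undirected graph with weights $a_{ij}>0$ and Laplacian $L$. Every DGU runs
$$\dot X_i=AX_i+B_0u_i-B_1\sum_j a_{ij}(w_i-w_j),\qquad w_i=C_1X_i\in\mathbb R^r,\qquad \hat V_i=C_0X_i. \tag{3}$$
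The input $u_i$ and the estimate $\hat V_i$ are scalars. The state dimension is finite but arbitrary, and the matrices depend neither on $i$ nor on $\mathcal G$.

**Definition 1.** For $m\ge1$, system (3) is an *$(r,m)$-estimator* if the following hold on every $\mathcal G$.

- (E1) For all initial states and all polynomial inputs of degree below $m$, we have $\hat V_i-\langle u\rangle\to0$ for each $i$.
- (E2) From zero initial states, bounded inputs produce bounded messages $w_i$.

The estimator of [1] has parameters $a,\gamma>0$ and reads
$$\hat V=h\,(u-\gamma L\eta),\qquad \eta=\gamma gL\hat V,\qquad h=\frac{2as+a^2}{(s+a)^2},\qquad g=\frac{s+a}{s^2}. \tag{4}$$
It is a $(2,2)$-estimator, by [1, Lemma 1] and its proof. Data transmitted only for integrity checks are not counted in $r$.

### C. Window-Based Detector

In deviation variables, the estimator starts from zero and receives $u=v+\rho$. For a fixed window length $T$ and a common threshold $\bar J$, DGU $i$ raises an alarm when
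$$J_i(t)=\int_{t-T}^t|\hat V_i(\tau)|\,d\tau>\bar J,\qquad t\ge T.$$
The threshold is *admissible* if no noise allowed by Assumption 2 raises an alarm in the absence of attacks.

**Definition 2.** The *noise gain* $\Gamma(\mathcal G)$ is the supremum of $J_i(t)/T$ over $i$, over $t\ge T$, and over all inputs with $|u_j(\tau)|\le1$.

**Definition 3.** The *detection floor* $\delta^*$ is the infimum of the numbers $\delta\ge0$ with the following property. Some admissible threshold detects, under every allowed noise, every ZTS attack for which the solution of (1) converges and $|\langle v(\infty)\rangle|>\delta$.

### D. Problems of Interest

We ask three questions. For which $(r,m)$ does an estimator exist? **(P1)** How small can the detection floor be? **(P2)** Which PI gains are stabilizing on every network? **(P3)**

## III. Limits of Attack Detection

### A. Undetected ZTS Attacks

We first show that the noise gain determines the detection floor up to a factor of two.

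**Lemma 1.** Under Assumptions 1–2, every $(r,m)$-estimator satisfies $\bar\rho\,\Gamma\le\delta^*\le2\bar\rho\,\Gamma$. One attacked link suffices for the lower bound.

*Proof:* A threshold is admissible exactly when $\bar J\ge T\bar\rho\Gamma$. If $v$ converges, the estimator's response to $v$ tends to $\langle v(\infty)\rangle\mathbf 1$. Hence
$$\liminf_{t\to\infty}J_i(t)\ge T\big(|\langle v(\infty)\rangle|-\bar\rho\Gamma\big).$$
The choice $\bar J=T\bar\rho\Gamma$ gives the upper bound.

Now fix $0<\delta<\bar\rho\Gamma$. By Assumption 1, there is $d_0$ with $-\vartheta_{ij}[0,1,0]A_{kj}^{-1}\bar E_jd_0=N\delta$. Take $d^a=\varepsilon d_0$ on $[0,1/\varepsilon]$ and $d^a=0$ afterwards. Then $\phi=O(\varepsilon)$ uniformly in $t$, $\phi(t)\to0$, and
$$\int_0^t\phi=A_{kj}^{-1}\phi(t)-A_{kj}^{-1}\bar E_jd_0\min(\varepsilon t,1).$$
Since $Q$ is positive definite on $\mathbf 1^\perp$, equation (1) gives $v=\delta\min(\varepsilon t,1)\mathbf 1+O(\varepsilon)$ and $v(\infty)=\delta\mathbf 1$.

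The estimator is a stable filter with unit DC gain along $\mathbf 1$. With zero noise we therefore have $\hat V_i=\delta\min(\varepsilon t,1)+O(\varepsilon)$, uniformly in $t$. For small $\varepsilon$, no admissible threshold is exceeded. ∎

### B. Lower Bounds

**Theorem 1.** Every $(r,m)$-estimator satisfies the following, with $c>0$ depending only on the estimator and $T$.

- a) $m\le2r-2$.
- b) If $r\le m$, then $\Gamma(\mathcal R_N)\ge cN$ for all large $N$.
- c) In all cases, $\Gamma(\mathcal R_N)\ge c\log N$ for all large $N$.

Moreover, the estimator (4) satisfies $\Gamma(\mathcal R_N)\ge\sqrt a\,N^2/(2\pi^3\gamma)$ for all $N\ge3$.

*Proof:* See Appendices A–C. ∎

**Remark 1.** The proof splits the coupling into $r$ characteristic gains in the sense of [13]. Each gain carries at most two integrators, which is the obstruction of [9], [10]. Conditions (E1) and (E2) together impose a further trace identity. This identity lowers the limit from $2r$ to $2r-2$, and it forces a growing low-frequency peak as soon as $m\ge r$.

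**Remark 2.** Theorem 1 concerns one design used for all $N$. It covers any fixed stable proper prefilter or postfilter that preserves (E1), since such a filter can be absorbed into (3). It does not cover designs retuned with knowledge of $N$.

### C. Estimators Attaining the Bounds

Let $r\ge2$ and $a>0$, and define $b_k$ and $h_m$ by
$$\prod_{k=1}^r(1+kz)=\sum_{k=0}^rb_kz^k,\qquad h_m(s)=1-\frac{s^m}{(s+a)^m}.$$
Put $g_1=1/s$ and $g_2=(s+a)/s^2$. For $\nu\in\{1,2\}$, consider the following system, in which every signal has one entry per DGU:
$$\begin{aligned}
\hat V=x_0&=h_m(u-L\eta),\\
x_k&=g_\nu Lx_{k-1},\qquad k=1,\dots,r-1,\\
\eta&=\frac{g_\nu}{h_m}\sum_{k=1}^{r-1}b_{k+1}x_k-b_1g_\nu L\eta .
\end{aligned}\tag{5}$$
Only the $r$ signals $x_0,\dots,x_{r-2},\eta$ are broadcast. The filters $h_2$ and $g_2$ are those of (4), and the idea of a factored closed-loop denominator comes from [11].

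**Theorem 2.** If $1\le m\le\nu(r-1)$, then (5) has a realization (3) that is an $(r,m)$-estimator. In addition:

- a) For $\nu=1$, we have $\Gamma(\mathcal R_N)\le C\log N$.
- b) For $\nu=2$, we have $\Gamma(\mathcal G)\le CN$ on every connected $N$-node graph with edge weights at least $1$ and weighted degrees at most $\Delta$. Here $C$ also depends on $\Delta$.

*Proof:* See Appendix D. ∎

Lemma 1 and Theorems 1–2 establish Table I and answer (P1) and (P2).

**Remark 3.** Order two allows a different ramp at each DGU, as in [1, Lemma 1]. Attacks with constant $d^a$ asymptotically produce only a common ramp plus constant offsets. These signals are already tracked by (5) with $r=2$, $\nu=1$ and the filter $h_2$. The proof of Theorem 2a) applies to this estimator unchanged.

## IV. Limits of Impact Mitigation

We now return to the estimator (4). Suppose that every DGU adds the compensation $-(k_{cp}+k_{ci}/s)\hat V_i$ to its voltage reference, where $k_{cp}\ge0$ and $k_{ci}>0$. Without noise, the loop is
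$$(sI+Q)v=f-(k_{cp}s+k_{ci})\hat V,\qquad \hat V=h\,(I+\gamma^2hgL^2)^{-1}v. \tag{6}$$
The gains are *universally stabilizing* if the transfer matrix from $f$ to $v$ is stable for every $N$, $M$, $D$ and $\mathcal G$. The matrices $Q$ and $L$ need not commute.

**Theorem 3.** Let $\kappa=k_{ci}/a$. The gains in (6) are universally stabilizing if and only if
$$k_{cp}<\kappa+\frac{2(1+x)}{1+4x}\Big(x+\sqrt{x^2+x+\kappa(1+4x)}\Big)\quad\text{for all }x>0. \tag{7}$$
If (7) fails, stability already fails on a network of two DGUs. For $\kappa\le1+\sqrt3/2$, condition (7) is equivalent to
$$k_{cp}\le\kappa+2\sqrt\kappa. \tag{8}$$
For every $\kappa$, condition (8) is necessary and $k_{cp}\le\kappa+\sqrt{3\kappa}$ is sufficient.

*Proof:* See Appendix E. ∎

**Remark 4.** Under (7) and a convergent $f$, the final value theorem gives $\langle v(\infty)\rangle=\langle f(\infty)\rangle/k_{ci}$, the residual stated in [1, Theorem 5]. Stability then holds for every fixed choice of positive DAC weights. The parameter $a$, which [1] also perturbs, must stay in the range allowed by (7).

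## V. Numerical Examples

### A. Detection Floor

Take $a=100$ and $\bar\rho=1$ mV as in [1], and choose $\gamma=1$ and the ring $\mathcal R_{50}$. Theorem 1 gives $\Gamma>400$ for the estimator (4). By Lemma 1, a single-link ZTS attack can shift the average voltage by $0.4$ V without exceeding any admissible threshold.

### B. Perturbation of $a$

The gains used in [1] are $k_{cp}=1$ and $k_{ci}=20$. By Theorem 3, they are universally stabilizing exactly when
$$a\le20(3+2\sqrt2)\approx116.6 .$$
The range $100\le a\le110$ tested in [1] is inside this region.

For $a=200$, take two DGUs for which the nonzero eigenvalues of $Q$ and $\gamma L$ are $100$ and $2$. The polynomial (15) below, with $\tau=1$, becomes
$$s^5+4.5s^4+3.24s^3+0.68s^2+0.05s+0.01 .$$
Its Routh column is approximately $(1,\ 4.5,\ 3.089,\ 0.610,\ -0.0028,\ 0.01)$. The compensated loop thus has two poles in the open right half-plane.

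## VI. Conclusion

For network-independent linear estimators, the tracking order and the number of broadcast scalars decide whether an estimator exists. They also decide whether the best detection floor on a ring grows as $N$ or as $\log N$. For the estimator of [1], we determined all universally stabilizing PI gains. Compensation by only some DGUs, compensation around the estimators (5), and primary-loop dynamics remain to be analyzed.

## Appendix

### A. Proof of Theorem 1a)

*Step 1: Modal conditions.* Along an eigenvector of $L$ with eigenvalue $\lambda$, the transfer function of (3) is
$$H(s,\lambda)=C_0(sI-A+\lambda B_1C_1)^{-1}B_0 .$$
Every $\lambda>0$ occurs on a two-node graph.

Condition (E1) with zero input shows that $C_0(sI-A+\lambda B_1C_1)^{-1}$ is stable for all $\lambda\ge0$. With polynomial inputs, it gives $H(0,0)=1$, and $H(s,\lambda)=O(s^m)$ as $s\to0$ for each $\lambda>0$. Condition (E2) with equal inputs shows that $C_1(sI-A)^{-1}B_0$ is stable. Hence
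$$\partial_\lambda H(s,0)=-C_0(sI-A)^{-1}B_1\cdot C_1(sI-A)^{-1}B_0$$
is bounded near $s=0$.

*Step 2: Factorization.* We have
$$1+H=\frac{\det(sI-A+B_0C_0+\lambda B_1C_1)}{\det(sI-A+\lambda B_1C_1)},$$
and $B_1C_1$ has rank at most $r$. Thus $H=n/p$ with coprime polynomials $n(s,\lambda)$ and $p(s,\lambda)$ of degree at most $r$ in $\lambda$, where $p$ is monic in $s$. Their resultant in $s$ is a nonzero polynomial in $\lambda$. So there is $\lambda_0>0$ such that $p(\cdot,\lambda)$ is Hurwitz for $0<\lambda<\lambda_0$.

By Puiseux's theorem, the field of convergent fractional power series at $s=0$ is algebraically closed. We can therefore write $p=p(s,0)\prod_k(1+\lambda\xi_k)$ and $n=n(s,0)\prod_k(1+\lambda\zeta_k)$, so that
$$H(s,\lambda)=H(s,0)\prod_{k=1}^r\frac{1+\lambda\zeta_k(s)}{1+\lambda\xi_k(s)} \tag{9}$$
for small $s\ne0$. We use principal branches on $\operatorname{Re}s\ge0$, and some of the series may be zero.

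If $\xi_k$ is unbounded at $0$, write $\xi_k\sim c_ks^{-\alpha_k}$ with $c_k\ne0$ and rational $\alpha_k>0$. Otherwise put $\alpha_k=0$. Define $d_k$ and $\beta_k$ from $\zeta_k$ in the same way.

Comparing orders at $s=0$ for a fixed small $\lambda>0$ gives
$$m\le\sum_k\alpha_k-\sum_k\beta_k. \tag{10}$$
Differentiating (9) at $\lambda=0$ gives the trace identity
$$\sum_k\xi_k(s)-\sum_k\zeta_k(s)=-\frac{\partial_\lambda H(s,0)}{H(s,0)}=O(1). \tag{11}$$

*Step 3: Possible exponents.* Let $\alpha_k>0$. For small $s$ with $\operatorname{Re}s\ge0$, the value $\xi_k(s)$ is not a negative real number. Otherwise $\lambda=-1/\xi_k(s)$ would lie in $(0,\lambda_0)$ and satisfy $p(s,\lambda)=0$.

On a small half-circle $s=\varepsilon e^{\mathrm j\theta}$, $|\theta|\le\pi/2$, the argument of $\xi_k$ is $\arg c_k-\alpha_k\theta+o(1)$. By the intermediate value theorem, $\arg c_k$ is at distance at least $\pi\alpha_k/2$ from every odd multiple of $\pi$.

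Continuation around $s=0$ permutes the $\xi_k$ and multiplies the leading coefficient by $e^{-2\pi\mathrm j\alpha_k}$. If $\alpha_k$ has reduced denominator $q$, this produces $q$ equally spaced arguments. One of them is within $\pi/q$ of an odd multiple of $\pi$, so $\alpha_k\le2/q$. Consequently,
$$\alpha_k\in[0,1]\cup\{2\},\qquad \alpha_k=2\Rightarrow c_k>0,\qquad \alpha_k=1\Rightarrow\operatorname{Re}c_k\ge0. \tag{12}$$

*Step 4: Counting.* There are two cases.

*Case I: some $\alpha_k=2$.* By (12), the $s^{-2}$ terms in $\sum_k\xi_k$ cannot cancel. Identity (11) then forces $\max_k\beta_k\ge2$, and (10) gives $m\le2r-2$.

*Case II: all $\alpha_k\le1$.* Here (10) gives $m\le r$, and $m\le r-1$ already implies the claim. If $m=r$, then all $\alpha_k=1$ and all $\beta_k=0$, so (11) gives $\sum_kc_k=0$. Hence $r\ge2$ and $m\le2r-2$. By (12), all $c_k$ are then purely imaginary. ∎

### B. Proof of Theorem 1b) and of the Bound for (4)

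A lightly damped pole may be nearly canceled by zeros. The following lemma gives a peak in spite of this.

**Lemma 2.** Let $F_\varepsilon(\sigma)$ be rational in $(\sigma,\varepsilon)$, with no pole in $\operatorname{Re}\sigma\ge0$ for small $\varepsilon>0$. Suppose that $F_\varepsilon(\sigma)\to F_0(\sigma)$ for all $\sigma>0$, where $F_0$ is rational and has a pole $\sigma_0\in\mathrm j\mathbb R$. Then $\sup_\omega|F_\varepsilon(\mathrm j\omega)|\ge c/\varepsilon$ for small $\varepsilon>0$.

*Proof:* Let $P(\sigma,\varepsilon)$ be the reduced denominator of $F_\varepsilon$. Since the limit is finite, $P(\cdot,0)\not\equiv0$. Choose a closed disc $U$ centered at $\sigma_0$ that contains no other root of $P(\cdot,0)$. Then $F_\varepsilon\to F_0$ uniformly on $\partial U$.

For small $\varepsilon>0$, the disc contains a fixed number of roots $\sigma_1,\dots,\sigma_\ell$ of $P(\cdot,\varepsilon)$, and they tend to $\sigma_0$. By coprimality they are poles, so $\operatorname{Re}\sigma_l<0$. Their sum equals $\frac1{2\pi\mathrm j}\oint_{\partial U}\sigma\,\partial_\sigma P/P\,d\sigma$. This is analytic in $\varepsilon$ and imaginary at $\varepsilon=0$. Therefore
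$$\sum_l|\operatorname{Re}\sigma_l|=O(\varepsilon).$$

Put $\mathcal B(\sigma)=\prod_l(\sigma-\sigma_l)/(\sigma+\bar\sigma_l)$. Each factor has modulus one on $\mathrm j\mathbb R$ and differs from $1$ by $2\operatorname{Re}\sigma_l/(\sigma+\bar\sigma_l)$. Thus $1-\mathcal B=O(\varepsilon)$ on $\partial U$, and
$$\int_{\mathbb R}|1-\mathcal B(\mathrm j\omega)|^2d\omega\le4\pi\ell\sum_l|\operatorname{Re}\sigma_l|=O(\varepsilon).$$

Choose an integer $k\ge0$ for which $(\sigma-\sigma_0)^kF_0$ has a simple pole at $\sigma_0$, and put $\Phi=(\sigma-\sigma_0)^kF_\varepsilon$. The function $\Phi$ is analytic on the closed right half of $U$. The function $\Phi\mathcal B(2-\mathcal B)=\Phi-\Phi(1-\mathcal B)^2$ is analytic on the closed left half $U_-$. By Cauchy's theorem,
$$\oint_{\partial U}\Phi\,d\sigma=\oint_{\partial U_-}\Phi\,(1-\mathcal B)^2\,d\sigma .$$
The left side tends to a nonzero constant. The modulus of the right side is at most $O(\varepsilon^2)+O(\varepsilon)\sup_\omega|F_\varepsilon(\mathrm j\omega)|$. ∎

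Let $m\ge r$. We claim that, for small $\lambda>0$,
$$\sup_\omega|H(\mathrm j\omega,\lambda)|\ge c\lambda^{-1/2}. \tag{13}$$

*Case I with $\max_k\beta_k>2$.* Fix $\omega>0$ with $\omega^2$ different from all $c_k$ and $d_k$. Put $s=\mathrm j\omega\varepsilon$ and $\lambda=\varepsilon^2$ in (9). As $\varepsilon\to0$, the factors with $\beta_k>2$ diverge, and all other factors have finite nonzero limits. The function $H(\mathrm j\omega\varepsilon,\varepsilon^2)$ is rational in $\varepsilon$ and unbounded at $0$. Its modulus is therefore at least $c/\varepsilon$.

*Case I with $\max_k\beta_k=2$.* Let $\ell\ge1$ and $\ell'$ count the indices with $\alpha_k=2$ and $\beta_k=2$, respectively. By (10) and (12),
$$r\le m\le2\ell+(r-\ell)-2\ell',$$
so $\ell>\ell'$. For $\sigma>0$, equation (9) gives
$$H(\varepsilon\sigma,\varepsilon^2)\to\frac{\prod_{\beta_k=2}(1+d_k\sigma^{-2})}{\prod_{\alpha_k=2}(1+c_k\sigma^{-2})}.$$
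At least one denominator factor is not canceled. The limit thus has a pole $\mathrm j\sqrt{c_k}$, and Lemma 2 gives (13).

*Case II.* Here $m=r$, and $H(\varepsilon\sigma,\varepsilon)\to\prod_k(1+c_k/\sigma)^{-1}$ with imaginary $c_k\ne0$. Lemma 2 gives the stronger bound $c/\lambda$. This proves (13).

The ring $\mathcal R_N$ has eigenvalues $\lambda_l=4\sin^2(\pi l/N)$. Apply the input $u_i=\cos(2\pi i/N)\cos\omega t$. The estimate at DGU $N$ approaches a sinusoid of amplitude $|H(\mathrm j\omega,\lambda_1)|$. Since $|\cos|$ has mean $2/\pi$,
$$\Gamma(\mathcal R_N)\ge\frac2\pi\sup_\omega|H(\mathrm j\omega,\lambda_1)|,\qquad\lambda_1\le\frac{4\pi^2}{N^2}. \tag{14}$$
Part b) follows from (13) and (14).

For the estimator (4), take $s=\mathrm j\omega$ with $\omega=\sqrt a\,\gamma\lambda$. Then $1+\gamma^2\lambda^2hg=-s/(s+a)$, and
$$|H|=\frac{a\,|2s+a|}{\omega\,|s+a|}\ge\frac{\sqrt a}{\gamma\lambda}.$$
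Substitution into (14) gives the last assertion of Theorem 1. ∎

### C. Proof of Theorem 1c)

We first find a scale at which $H$ has a nonconstant limit. The continuous piecewise linear function
$$E(\theta)=\sum_k(\alpha_k-\theta)^+-\sum_k(\beta_k-\theta)^+$$
is positive at $0$ by (10), and it vanishes for large $\theta$. Let $\theta>0$ now denote its smallest positive zero. The left derivative there is negative, so
$$\ell:=\#\{k:\alpha_k\ge\theta\}-\#\{k:\beta_k\ge\theta\}>0 .$$

Put $s=\sigma\lambda^{1/\theta}$ in (9) and let $\lambda\to0$. The powers of $\lambda$ cancel because $E(\theta)=0$. For each small $\sigma>0$, the limit is the finite nonzero number
$$F(\sigma)=\frac{\prod_{\beta_k>\theta}d_k\sigma^{-\beta_k}\prod_{\beta_k=\theta}(1+d_k\sigma^{-\theta})}{\prod_{\alpha_k>\theta}c_k\sigma^{-\alpha_k}\prod_{\alpha_k=\theta}(1+c_k\sigma^{-\theta})}.$$
As $\sigma\to0$, this has exact order $\sigma^{\theta\ell}$. We may therefore fix $0<\sigma_1<\sigma_2$ with $F(\sigma_1)\ne F(\sigma_2)$.

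Let $K(t)$ be the impulse response matrix on $\mathcal R_N$ from $u$ to the window average $T^{-1}\int_{t-T}^t\hat V$. It is circulant, so $\chi(t)=\sum_j|K_{ij}(t)|$ does not depend on $i$ and bounds the modulus of every eigenvalue of $K(t)$. Choosing $u_j(\tau)=\operatorname{sign}K_{ij}(t-\tau)$ and letting $t\to\infty$ gives
$$\Gamma(\mathcal R_N)\ge\int_0^\infty\chi(t)\,dt .$$

The eigenvalue of $K(t)$ associated with $\lambda_l$ has Laplace transform $H(s,\lambda_l)(1-e^{-sT})/(sT)$. Evaluate it at $\sigma_1\lambda_l^{1/\theta}$ and $\sigma_2\lambda_l^{1/\theta}$, and subtract. There are $c>0$ and $\lambda_*\in(0,2]$ such that $0<\lambda_l\le\lambda_*$ implies
$$c\le\int_0^\infty\chi(t)\Big(e^{-\sigma_1\lambda_l^{1/\theta}t}-e^{-\sigma_2\lambda_l^{1/\theta}t}\Big)dt .$$

Sum this inequality over the powers of two $l\le N/2$ with $\lambda_l\le\lambda_*$. There are $\log_2N-O(1)$ of them, and consecutive ones satisfy $\lambda_{2l}/\lambda_l=4-\lambda_l\ge2$. Since
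$$0\le e^{-\sigma_1x}-e^{-\sigma_2x}\le C\min(x,1/x),$$
the sum of the brackets is bounded uniformly in $t$ and $N$. Hence $\int_0^\infty\chi\ge c\log N$. ∎

### D. Proof of Theorem 2

*Realization.* Write $h_m=n_h/(s+a)^m$ and $g_\nu=n_g/s^\nu$. The polynomial $n_h=(s+a)^m-s^m$ has degree $m-1$. Its roots satisfy $|s+a|=|s|$, so they have real part $-a/2$.

Realize the equations for $x_0,\dots,x_{r-1}$ minimally. The equation for $\eta$ is a proper system with two inputs and one output. Realize it in observer form with characteristic polynomial $s^\nu n_h$. Its only feedthrough comes from the local $x_k$, which are outputs of strictly proper blocks. Every message is thus a linear function of the local state, as (3) requires.

*Tracking.* For the mode $\lambda$, put $z=\lambda g_\nu$. Then $x_k=z^kx_0$ and
$$(1+b_1z)\lambda\eta=h_m^{-1}\sum_{k=2}^rb_kz^kx_0 .$$
It follows that
$$H(s,\lambda)=h_m\frac{1+b_1z}{\prod_{k=1}^r(1+kz)}=h_m\sum_{k=1}^r\frac{\varrho_k}{1+k\lambda g_\nu},$$
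where the constants $\varrho_k$ depend only on $r$.

All feedback loops pass through $\eta$. The determinant of the return difference is therefore $1+b_1z+\sum_{k\ge2}b_kz^k=\prod_k(1+kz)$, which equals $1$ at $s=\infty$. Multiplying it by the characteristic polynomials of the blocks gives the modal characteristic polynomial
$$(s+a)^m\,n_h(s)\prod_{k=1}^r\big(s^\nu+k\lambda n_g(s)\big).$$
For $\lambda>0$ this is Hurwitz, and $H=O(s^{\nu(r-1)})$ at $s=0$.

For $\lambda=0$, the estimate is the output of the stable block $h_m=1+O(s^m)$ driven by $u$ alone. The input reaches no other block. Conditions (E1) and (E2) follow.

*Reduction of the noise gain.* Let $y(t,\mu)$ be the impulse response of $\mu g_\nu/(1+\mu g_\nu)$. The filter $h_m$ has an integrable impulse response and $L$ is symmetric. The partial fractions above therefore give
$$\Gamma\le C\Big(1+\max_{i,\;k\le r}\int_0^\infty\|y(t,kL)e_i\|_1\,dt\Big).$$

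*Part a).* Here $y=\mu e^{-\mu t}$, and rescaling time reduces the integral to the case $k=1$. Let $S$ be the cyclic shift and $Z=I-S$. On the ring, $L=Z+Z^{\mathsf T}=ZZ^{\mathsf T}$, so
$$Le^{-tL}=(Ze^{-tZ})(Ze^{-tZ})^{\mathsf T},\qquad Ze^{-tZ}=\sum_{n\ge0}\frac{e^{-t}t^n}{n!}\,\frac{t-n}{t}\,S^n .$$
A Poisson variable with mean $t$ has variance $t$. The absolute values of these coefficients therefore sum to at most $t^{-1/2}$. Also, $e^{-tL}$ is doubly stochastic, and the nonzero eigenvalues of $L$ lie in $[16/N^2,4]$. Hence
$$\|Le^{-tL}e_i\|_1\le\min\big(4,\ 1/t,\ 4\sqrt N e^{-16t/N^2}\big).$$
Splitting the integral at $t=1$ and $t=N^3$ gives $O(\log N)$.

*Part b).* For $0<\mu\le a$,
$$y(t,\mu)=\mu e^{-\mu t/2}\Big(\cos\omega t+\frac{a-\mu/2}{\omega}\sin\omega t\Big),\qquad\omega^2=a\mu-\frac{\mu^2}4\ge\frac{3a\mu}4 .$$
For $a\le\mu\le2r\Delta$, the polynomials $s^2+\mu s+a\mu$ form a compact Hurwitz family. Thus, for all $0\le\lambda\le2\Delta$ and $k\le r$,
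$$|y(t,k\lambda)|\le C\sqrt\lambda\,e^{-2c\lambda t}.$$

We need a heat-kernel bound of a standard type (compare [14]), and we include its proof. Let $0\ne x\perp\mathbf 1$, with its sign chosen so that some entry equals $\|x\|_\infty$. Telescope $(x^+)^2$ along a simple path from that entry to a nonpositive entry. Since the weights are at least $1$, the Cauchy–Schwarz inequality gives
$$\|x\|_\infty^2\le2\|x\|_2\,(x^{\mathsf T}Lx)^{1/2}.$$
Applied to a unit eigenvector, this shows that the smallest positive eigenvalue satisfies $\lambda_{\min}\ge1/(4N^2)$.

Now take $x=e^{-tL}(e_i-\mathbf 1/N)$. Spectral expansion gives $\|x\|_2^2\le x_i$ and $x^{\mathsf T}Lx\le x_i/t$. The inequality above yields $x_i\le2t^{-1/2}$, and therefore
$$e_i^{\mathsf T}Le^{-2tL}e_i=x^{\mathsf T}Lx\le2t^{-3/2}.$$
Combining these estimates,
$$\|y(t,kL)e_i\|_1\le C\sqrt N\,\big(e_i^{\mathsf T}Le^{-4ctL}e_i\big)^{1/2}\le C\sqrt N\,t^{-3/4}e^{-c\lambda_{\min}t}.$$
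The integral over $t$ is at most $C\sqrt N\,\lambda_{\min}^{-1/4}\le CN$. ∎

### E. Proof of Theorem 3

Replace $s$ by $as$, and rename $Q/a$ and $f/a$ as $Q$ and $f$. Put $\Lambda=\gamma^2L^2/a$ and $k=k_{cp}$. Along $\mathbf 1$, the denominator of (6) is
$$s^3+2(1+k)s^2+(1+k+2\kappa)s+\kappa,$$
which is always Hurwitz.

On $\mathbf 1^\perp$, both $Q$ and $\Lambda$ are positive definite. Define $W=s^2(s+1)I+(2s+1)\Lambda$ and
$$\mathcal D_\tau(s)=(s+1)(sI+Q)W(s)+\tau(ks+\kappa)(2s+1)s^2I,\qquad0\le\tau\le1. \tag{15}$$
Then (6) reads $v=(s+1)W\mathcal D_1^{-1}f$. The cubic $s^3+s^2+2\mu s+\mu$ is Hurwitz for $\mu>0$, so $\det W$ and $\det\mathcal D_0$ are Hurwitz.

We show that the gains are universally stabilizing exactly when
$$\Psi(x,q):=(1+x)(q^2+x)-(1+4x)\big[k(q-x)-\kappa(1+q)\big]>0\quad\text{for all }x,q>0. \tag{16}$$

*Sufficiency.* The polynomial $\det\mathcal D_\tau$ is monic of fixed degree, and $\mathcal D_\tau(0)=Q\Lambda$ is invertible. If $\det\mathcal D_1$ is not Hurwitz, continuity of the roots gives $\tau\in(0,1]$, a point $s=\mathrm j\omega$ with $\omega>0$, and a unit vector $y$ such that $\mathcal D_\tau(s)y=0$.

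We reduce this to a scalar equation by a numerical range argument in the spirit of [15]. Put $w=s^2(s+1)/(2s+1)$ and $\tilde y=(wI+\Lambda)y$. This vector is nonzero because $W(s)$ is invertible. Then
$$(sI+Q)\tilde y=-\tau\frac{(ks+\kappa)s^2}{s+1}\,y .$$
Let $q=\tilde y^*Q\tilde y/\|\tilde y\|^2>0$ and $\mu=y^*\Lambda y>0$, so that $y^*\tilde y=w+\mu$. Multiplying on the left by $(w+\mu)\tilde y^*/\|\tilde y\|^2$ gives
$$(s+q)(w+\mu)=-\tau'\frac{(ks+\kappa)s^2}{s+1},\qquad\tau'=\tau\frac{|y^*\tilde y|^2}{\|\tilde y\|^2}\in[0,1].$$
Equivalently,
$$\frac\mu{\omega^2}=\frac{s+1}{2s+1}+\tau'\frac{ks+\kappa}{(s+1)(s+q)}. \tag{17}$$
With $x=\omega^2$, the imaginary part of (17) reads
$$(1+x)(q^2+x)=\tau'(1+4x)\big[k(q-x)-\kappa(1+q)\big].$$
The bracket is thus positive and $\Psi(x,q)\le0$, contrary to (16).

*Necessity.* Suppose that (16) fails. Since $\Psi(x,0)>0$, there are $x,q>0$ with $\Psi(x,q)=0$. For $\omega=\sqrt x$ and $\tau'=1$, the right side of (17) is then real.

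Its first term has positive real part and negative imaginary part. Its second term thus has positive imaginary part. The argument of that term lies in $(-\pi,\pi/2)$, so its real part is positive too. Hence (17) defines a number $\mu>0$.

For two DGUs, $Q$ and $\Lambda$ are scalars on $\mathbf 1^\perp$. Choose the line conductance and the DAC weight so that they equal $q$ and $\mu$. Then $\mathcal D_1(\mathrm j\omega)=0$ and $W(\mathrm j\omega)\ne0$, so (6) has a pole on the imaginary axis.

*Explicit form.* With $z=(k-\kappa)(1+4x)/(2(1+x))$,
$$\frac{\Psi}{1+x}=q^2-2zq+\big[x+2zx+\kappa(1+4x)\big].$$
The bracket equals $\Psi(x,0)/(1+x)$ and is positive. The quadratic is therefore positive for all $q>0$ exactly when $z\le0$ or $z^2$ is smaller than the bracket. This is equivalent to
$$z<x+\sqrt{x^2+x+\kappa(1+4x)},$$
which is (7).

Letting $x\to0$ in (7) gives (8). Conversely, put $u=\sqrt\kappa$ and $k=\kappa+2u$. Then
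$$(1+x)^2\big[x+2zx+\kappa(1+4x)-z^2\big]=x\big[(1+2u-2u^2)+(2+10u-7u^2)x+(1+8u+4u^2)x^2\big].$$
This is positive for all $x>0$ when $u\le(1+\sqrt3)/2$, that is, when $\kappa\le1+\sqrt3/2$. In that range, (8) implies (7).

Finally, the right side of (7) exceeds $\kappa+2\sqrt\kappa\,(1+x)/\sqrt{1+4x}$. This is at least $\kappa+\sqrt{3\kappa}$, because $4(1+x)^2-3(1+4x)=(2x-1)^2\ge0$. ∎
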